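# Nearly Optimal Gap-Dependent Regret for Linear MDPs with Few Actions and Corrupted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gap-dependent regret in episodic linear Markov decision processes (MDPs) with feature dimension $d$, horizon $H$, $A\ge2$ actions and i.i.d. initial states. An adaptive adversary may corrupt the rewards of each step by a known total amount $C\ge0$. Even for $C=0$, the leading terms of existing upper bounds are at least quadratic in $d$, whereas the existing general lower bound is linear. We give a polynomial-time algorithm, design-and-replay least-squares value iteration (DR-LSVI), whose regret over $K$ episodes is, with high probability,
$$\widetilde O\Big(\min\Big\{\frac{dH^3\log A}{\mathrm{gap}_{\min}},\ \sqrt{dH^3K\log A}\Big\}+dHC+d^5H^5\Big).$$
Here $\mathrm{gap}_{\min}$ is the minimal sub-optimality gap, which the algorithm does not know. For large $K$, we prove a lower bound of $\Omega(dH^3/\mathrm{gap}_{\min}+dHC)$ with two actions. Hence, up to logarithmic factors including $\log A$ and the additive term $d^5H^5$, the regret is optimal in $d$, $H$, $\mathrm{gap}_{\min}$ and $C$ simultaneously.

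## 1 Introduction

Linear MDPs (Jin et al. 2020) are a basic model of reinforcement learning (RL) with function approximation. They replace the number of state-action pairs by the dimension $d$ of a known feature mapping, and a tabular MDP is the special case of one-hot features. The known guarantees, however, do not specialize to the tabular ones. A tabular MDP with $d$ state-action pairs has minimax regret $\widetilde\Theta(\sqrt{dH^3K})$ for large $K$ (Azar, Osband, and Munos 2017; Domingues et al. 2021). The rate for linear MDPs is $\widetilde O(d\sqrt{H^3K})$ (He et al. 2023; Agarwal, Jin, and Zhang 2023), and the lower bound matching it uses exponentially many actions (Zhou, Gu, and Szepesvári 2021).

For gap-dependent regret the discrepancy is a full factor of $d$. He, Zhou, and Gu (2021) prove an upper bound of $\widetilde O(d^3H^5/\mathrm{gap}_{\min})$ and a lower bound of $\Omega(dH/\mathrm{gap}_{\min})$. Zhao et al. (2025), whose work is our starting point, draw attention to the distance between these bounds. They obtain $\widetilde O(d^2H^4/\mathrm{gap}_{\min}+dH^2C)$, plus lower-order terms, under reward corruptions of known level $C$. Without corruptions, Zhang, Zheng, and Xue (2026) improve the upper bound to $\widetilde O(d^2H^3/\mathrm{gap}_{\min}+d^6H^5)$ and the lower bound to $\Omega(dH^3\log K/\mathrm{gap}_{\min})$. They also show that a broad class of optimistic algorithms with ellipsoidal bonuses cannot improve on $d^2H^3/\mathrm{gap}_{\min}$.

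In this work, we show that the second factor of $d$ can be replaced by $\log A$, however large the state space is. In the model of Zhao et al. (2025), which has finitely many actions, i.i.d. initial states and known $C$, our algorithm has regret
$$\widetilde O\big(dH^3\log A/\mathrm{gap}_{\min}+dHC+d^5H^5\big).$$
The first two terms match our lower bound up to logarithmic factors. Without any gap assumption, the same algorithm has leading term $\widetilde O(\sqrt{dH^3K\min\{d,\log A\}})$, which we also show to be optimal. Thus, when $\log A$ is small, linear MDPs have the same leading-order regret as tabular MDPs with $d$ state-action pairs.

The extra factor of $d$ normally pays for a confidence bound that holds in every direction and under an adaptive design. We avoid both requirements while keeping the optimal dependence on $H$.

1. **Independent data.** The algorithm first finds exploratory policies and then replays them. Only the replayed episodes are used to estimate values.
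2. **Confidence at almost every state.** All next-state distributions of a linear MDP are dominated by one measure. A confidence bound therefore only needs to hold outside a set that is small under this measure, and the union bound runs over actions alone.
3. **Soft elimination.** Ordinary action elimination lets a policy lose one confidence width at every step. Our algorithm instead abandons exploration at a rate proportional to the estimated loss, which limits the loss to polylogarithmically many widths per episode.

### 1.1 Additional Related Works

**Linear Bandits and Experimental Design** For linear contextual bandits with few actions, Auer (2002) and Chu et al. (2011) obtain $\sqrt d$ dependence by making the design independent of the noise. Ruan, Yang, and Zhou (2021) and Zanette et al. (2021) construct designs for random contexts. Our two phases follow the planner and sampler of the latter work. In linear MDPs, Zanette and Wainwright (2022) replay policies, Wagenmaker and Jamieson (2022) use online experimental design, and Wagenmaker et al. (2022) use first-order regret bounds to obtain coverage.

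**RL with Function Approximation** We use variance-weighted regression (Zhou, Gu, and Szepesvári 2021) and split the estimation error around $V^*$ (Azar, Osband, and Munos 2017; He et al. 2023). Lemma 4.1 is a known form of coverability (cf. Xie et al. 2023), obtained from barycentric spanners (Awerbuch and Kleinberg 2008). Xu, Ma, and Du (2021) use action elimination for gap-dependent tabular bounds. Charging regret to the first sub-optimal step appears in Dann et al. (2021) and Zhang, Zheng, and Xue (2026).

**Reward Corruptions in RL** Corruption-robust RL is studied by Lykouris et al. (2021), Wei, Dann, and Zimmert (2022), and Ye et al. (2023), among others. Down-weighting uncertain samples against corruptions is due to He et al. (2022). Zhao et al. (2025) combine it with variance weighting in linear MDPs.

## 2 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, rewards $r_h:\mathcal S\times\mathcal A\to[-1,1]$ and transition kernels $\mathbb P_h$ for $h\in[H]$. In episode $k$, the learner chooses a policy $\pi_k$, and then $s_{k,1}$ is drawn from a fixed unknown distribution $\mathbb P_0$. Given the entire past, $s_{k,h+1}$ has law $\mathbb P_h(\cdot|s_{k,h},a_{k,h})$. Policies may randomize and use the history of the episode. With the usual value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$, the regret is
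$$\mathrm{Reg}_K=\sum_{k=1}^K V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1}).$$

**Definition 2.1.** *Let $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\mathrm{gap}_{\min}$ be the infimum of the positive gaps. A policy is optimal if it takes only actions of gap zero. For $x>0$, let $p(x)$ be the largest probability with which an optimal policy visits a state that has an action with gap in $(0,x)$.*

Thus $p(x)\le1$ always, and $p(\mathrm{gap}_{\min})=0$ when $\mathrm{gap}_{\min}>0$.

**Linear Markov Decision Process** We use the normalization of Jin et al. (2020).

**Definition 2.2.** *The MDP is linear if $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$ and $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for a known mapping $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown $\theta_h,\mu_h$, where $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.*

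**Corruptions over Reward Functions** The learner observes $\tilde r_{k,h}=r_h(s_{k,h},a_{k,h})+\varepsilon_{k,h}+c_{k,h}$. The noise $\varepsilon_{k,h}$ is centered and 1-sub-Gaussian given the past. The adversary chooses $c_{k,h}$ after seeing the action and the noise, subject to $\sum_k|c_{k,h}|\le C$ for every $h$. The learner knows $K$ and the bound $C$.

**Additional Notations** We write $\mathbb P_hf$ and $\mathbb V_hf$ for the conditional mean and variance of $f$ at the next state, and $[y]_{[a,b]}$ for the projection of $y$ onto $[a,b]$. For a confidence level $\delta\in(0,1)$, set
$$\ell_A=\min\{d,\log A\},\quad N=100dHK/\delta,\quad L=\log N,\quad D=dHL,\quad \iota=N^{-2},\quad\eta=N^{-10}.$$
The notation $\widetilde O$ hides powers of $L$ only, and $\lesssim$ hides absolute constants.

## 3 Algorithm

DR-LSVI, shown in Algorithm 1, uses the parameters
$$\beta=c_1\sqrt{\ell_A+L},\quad \nu=c_2\Big(\frac C\beta+d^{7/2}H^4L^3\Big),\quad\lambda=\frac1{dH^4},\quad\tau=\frac{H^3\sqrt d}{\nu},\quad J=50L^2.$$
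Here $c_1$ is a sufficiently large absolute constant, and $c_2\ge c_1$ is sufficiently large given $c_1$.

The algorithm runs in epochs of size $n=1,2,4,\dots$, each consisting of $n$ design episodes and $n$ replay episodes. An epoch receives acceptance probabilities $\gamma_h(s,a)\in[0,1]$, a fallback policy $\pi^\circ$ and variance estimates $\sigma_h^2(s,a)\in[H,2H^2]$.

To *execute* a deterministic Markov policy $\pi$, the learner proposes $\pi_h(s_h)$ at step $h$ and accepts it with probability $\gamma_h(s_h,\pi_h(s_h))$. From the first rejection on, including that step, it follows $\pi^\circ$. Let $I_h$ indicate that the first $h$ proposals were accepted, with $I_0=1$. Only steps with $I_h=1$ supply data.

### 3.1 Design Phase

This phase ignores the rewards. It maintains matrices $\Lambda_{t,h}$ and $\Sigma_{t,h}$, starting from $\lambda I$ and $I$. Define the following functions of $(s,a)$:
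$$\omega_{t,h}=\|\phi\|_{\Lambda_{t,h}^{-1}},\qquad w_{t,h}=\frac1{\sigma_h^2+\nu\omega_{t,h}},\qquad u_{t,h}=w_{t,h}\,\omega_{t,h}^2,\qquad\vartheta_{t,h}=\|\phi\|_{\Sigma_{t,h}^{-1}}.$$
Note that $u_{t,h}\le\omega_{t,h}/\nu\le\tau/H$. After design episode $t$, with all functions evaluated at the pair visited at step $h$, we update
$$\Lambda_{t+1,h}=\Lambda_{t,h}+I_{t,h}w_{t,h}\phi\phi^\top,\qquad\Sigma_{t+1,h}=\Sigma_{t,h}+I_{t,h}\phi\phi^\top/\vartheta_{t,h}.\tag1$$

The first matrix records the information collected. The second is used to plan with $u_{t,h}/\tau$ as the reward. Writing $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$, let
$$\widetilde{\mathbb P}_{t,h}f=\phi^\top\Sigma_{t,h}^{-1}\sum_{i<t}\frac{I_{i,h}\,\phi_{i,h}\,f(s_{i,h+1})}{\vartheta_{i,h}(s_{i,h},a_{i,h})}.$$
Starting from $F_{t,H+1}=0$, compute
$$\begin{aligned}B_{t,h}&=c_1\Big(\sqrt{d^2L\textstyle\sum_{i<t}I_{i,h}F_{t,h+1}(s_{i,h+1})}+d^2L\Big),\\F_{t,h}(s)&=\max_a\gamma_h(s,a)\Big[u_{t,h}/\tau+\widetilde{\mathbb P}_{t,h}F_{t,h+1}+B_{t,h}\vartheta_{t,h}\Big]_{[0,1]}(s,a).\end{aligned}\tag2$$
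Design episode $t$ executes the maximizing policy $\pi^t$. We drop the index $t$ for the final quantities $\Lambda_h,\omega_h,w_h,u_h$ at $t=n+1$, and set $b_h=\beta\omega_h$.

### 3.2 Replay Phase

The learner executes $\pi^1,\dots,\pi^n$ again with fresh randomness. In this subsection, $i$ indexes the replay episodes.

**Weighted Regression** Fix $h$, and write $\phi_i=\phi_{i,h}$ and $w_i=I_{i,h}w_h(s_{i,h},a_{i,h})$. Define
$$\hat\Lambda_h=\lambda I+\sum_iw_i\phi_i\phi_i^\top,\qquad\alpha_i(s,a)=w_i\,\phi(s,a)^\top\hat\Lambda_h^{-1}\phi_i.$$
The estimates are $\hat r_h=\sum_i\alpha_i\tilde r_{i,h}$ and $\hat{\mathbb P}_hf=\sum_i\alpha_if(s_{i,h+1})$.

**Pessimistic Values and Their Widths** Starting from $\check V_{H+1}=U_{H+1}=0$, compute
$$\begin{aligned}\check Q_h&=\big[\hat r_h+\hat{\mathbb P}_h\check V_{h+1}-b_h\big]_{[-(H-h+1),\,H-h+1]},&\check V_h&=\max_a\check Q_h,\\U_h&=\max_a\gamma_h\big[3b_h+\hat{\mathbb P}_hU_{h+1}\big]_{[0,2H^2]},&W_h&=2U_h+5\iota.\end{aligned}\tag3$$
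The estimated gap is $g_h(s,a)=\check V_h(s)-\check Q_h(s,a)$, and $W_h(s)$ will bound the error of $\check V_h(s)$.

**Soft Elimination and Variance Estimates** The next fallback policy is greedy for $\check Q$. With $q_h=\max\{0,1-g_h/W_h\}^{1/J}$, the other inputs of the next epoch are
$$\gamma_h'=\gamma_hq_h,\qquad\sigma_h'^2=H+\Big[\hat{\mathbb P}_h\check V_{h+1}^2-\big([\hat{\mathbb P}_h\check V_{h+1}]_{[-H,H]}\big)^2\Big]_{[0,H^2]}.\tag4$$

> **Algorithm 1: DR-LSVI**
>
> Set $\gamma\equiv1$ and $\sigma^2\equiv H$, and let $\pi^\circ$ be arbitrary. For $n=1,2,4,\dots$, until $K$ episodes have been played:
>
> 1. Reset $\Lambda_{1,h}=\lambda I$ and $\Sigma_{1,h}=I$ for all $h$.
> 2. For $t=1,\dots,n$, compute $\pi^t$ by Eq. (2), execute it, and apply Eq. (1).
> 3. Execute $\pi^1,\dots,\pi^n$ again.
> 4. Compute Eq. (3) from the replay data.
> 5. Make $\pi^\circ$ greedy for $\check Q$, and replace $(\gamma,\sigma)$ by $(\gamma',\sigma')$ from Eq. (4).

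There are at most $2L$ epochs. Every function above is stored through polynomially many vectors and matrices and is evaluated only at visited states. The algorithm therefore uses $\mathrm{poly}(d,H,K,A)$ arithmetic operations.

## 4 Analysis

We first state the upper and lower bounds and then derive the upper bound from five lemmas. The remaining proofs are in the Appendix.

### 4.1 Main Results

**Theorem 4.1.** *Consider a linear MDP as in Section 2, with $A$ actions, i.i.d. initial states and known corruption level $C$. With probability at least $1-\delta$, for all $x\in(0,2H]$, DR-LSVI satisfies*
$$\mathrm{Reg}_K\lesssim L^2Kx\,p(x)+\frac{L^4dH^3(\ell_A+L)}{x}+L^4dHC+L^8d^5H^5.$$

**Corollary 4.1.** *On the same event,*
$$\mathrm{Reg}_K=\widetilde O\Big(\min\Big\{\frac{dH^3\ell_A}{\mathrm{gap}_{\min}},\ \sqrt{dH^3K\ell_A}\Big\}+dHC+d^5H^5\Big).$$

*Proof.* Take $x=\mathrm{gap}_{\min}$ or $x=L\sqrt{dH^3(\ell_A+L)/K}$. If the latter exceeds $2H$, the corresponding bound follows from $\mathrm{Reg}_K\le2HK$. ∎

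**Theorem 4.2.** *Let $d\ge8$ and $H\ge4$, and fix any algorithm, which may know $C$.*

*(a) Let $\Delta\in(0,1]$, $C\ge0$ and $K\ge dH^3/\Delta^2+16d^2HC/\Delta$. There are a linear MDP with two actions and $\mathrm{gap}_{\min}=\Delta$, and an adversary of level at most $C$, for which $\mathbb E\,\mathrm{Reg}_K\gtrsim dH^3/\Delta+dHC$.*

*(b) Let $A\ge2$ and $K\ge8d^2H$. There is an uncorrupted linear MDP with $A$ actions for which $\mathbb E\,\mathrm{Reg}_K\gtrsim\sqrt{dH^3K\ell_A}$.*

**Remark 4.1.** *Up to powers of $L$, the gap-dependent term improves on Zhao et al. (2025) by a factor of $dH/\ell_A$ and on Zhang, Zheng, and Xue (2026) by a factor of $d/\ell_A$. The corruption term improves on Zhao et al. (2025) by a factor of $H$. Theorem 4.1 also needs a gap only at the states that optimal policies visit.*

### 4.2 Proof of Theorem 4.1

We may assume $\nu\le K$ and $x\ge1/K$, since otherwise the claim follows from $\mathrm{Reg}_K\le2HK$. All parameters are then bounded by a fixed power of $N$. Implied constants in the lemmas never depend on $c_2$.

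**Lemma 4.1.** *There are probability measures $\rho_1=\mathbb P_0,\rho_2,\dots,\rho_H$ such that $\mathbb P_h(\cdot|s,a)\le2d\rho_{h+1}(\cdot)$ for all $h<H$ and all $(s,a)$.*

*Proof.* In the span of the features, choose a basis $\phi(s^j,a^j)$ whose absolute determinant is at least half the supremum. By Cramer's rule, every feature is a combination of this basis with coefficients in $[-2,2]$. By linearity, $\mathbb P_h(\cdot|s,a)\le2\sum_j\mathbb P_h(\cdot|s^j,a^j)$. Let $\rho_{h+1}$ be the average of these measures. ∎

Each epoch will declare, for each $h$, a set of states of $\rho_h$-measure at most $N^{-12}$ to be *exceptional*. States not declared exceptional so far are *regular*. By Lemma 4.1, the initial state is exceptional with probability at most $\eta$, and so is the successor of any state-action pair. The algorithm does not need to know these sets.

Fix an epoch of size $n$. For nonnegative functions $f=(f_h)$, define
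$$\Psi_{H+1}[f]=0,\qquad\Psi_h[f](s)=\max_a\gamma_h(s,a)\big(f_h+\mathbb P_h\Psi_{h+1}[f]\big)(s,a),\qquad\Psi_0[f]=\mathbb E_{\mathbb P_0}\Psi_1[f].$$
This is the optimal value of the reward $f$ with discount factors $\gamma$. It is monotone and subadditive in $f$, and Cauchy–Schwarz gives $\Psi_h[\sqrt{ff'}]\le\sqrt{\Psi_h[f]\Psi_h[f']}$. Every executed policy satisfies
$$\mathbb E\big[I_h\big(f_h(s_h,a_h)+\Psi_{h+1}[f](s_{h+1})\big)\big]\le\Psi_0[f].\tag5$$

Let $v_h=H+\mathbb V_hV_{h+1}^*$. We maintain two invariants at the start of the epoch.

- **(I1)** From a regular state at any step $h$, every optimal policy satisfies $\prod_{t\ge h}\gamma_t(s_t,a_t)\ge1/2$ with probability at least $1-(H+2L)\eta$.
- **(I2)** There are functions $\xi_h\in[0,2H^2]$, determined by the past, such that $\sigma_h^2\le2v_h+\xi_h$, $v_h\le2\sigma_h^2+\xi_h$ and $\Psi_0[\xi]\le\nu^2/n$.

Both hold in the first epoch with $\xi\equiv H^2$. Put $Y_h=\Psi_h[u+\xi/\nu^2]$, and note that $Y_h\le1$.

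The next three lemmas assume the invariants. Together, their proofs use at most $10H$ events, each of conditional failure probability at most $N^{-3}$. The first says that the design covers all discounted policies and that the replay reproduces it.

**Lemma 4.2.** *We have $Y_0\lesssim D/n$. For every $h$, the replay data satisfy $\Lambda_h\preceq8\hat\Lambda_h$ and $\sum_iI_{i,h}\xi_h(s_{i,h},a_{i,h})\le3\nu^2$.*

The second gives a confidence radius that grows with $\sqrt{\ell_A}$ in place of $\sqrt d$.

**Lemma 4.3.** *The exceptional sets can be chosen so that, at all regular states and all actions, $|\hat r_h-r_h|\le b_h/2$ and $|(\hat{\mathbb P}_h-\mathbb P_h)f|\le b_h/4$ for $f\in\{V_{h+1}^*,(V_{h+1}^*)^2/(2H)\}$.*

The third shows that the widths are valid and small.

**Lemma 4.4.** *For every $h$, every regular state $s$ and every policy $\pi$,*
$$V_h^*(s)-V_h^\pi(s)\le W_h(s)+\mathbb E_\pi\Big[\sum_{t\ge h}g_t(s_t,a_t)\,\Big|\,s_h=s\Big],\tag6$$
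$$W_h(s)\le O\big(\beta H\sqrt{Y_h(s)}+\beta\nu Y_h(s)\big)+7\iota.\tag7$$
*Moreover, (I1) and (I2) hold in the next epoch.*

These facts control the regret of the next epoch, whichever policies it proposes.

**Lemma 4.5.** *For $x\in[1/K,2H]$, every episode of the next epoch has conditional expected regret*
$$O\Big(Jx\,p(x)+J\Big(\frac{\beta^2H^2}x+\beta\nu\Big)\frac Dn\Big).$$

*Proof.* By Eq. (7) and the AM–GM inequality, regular states satisfy
$$W_h\le x/4+RY_h,\qquad\text{where }1\le R\lesssim\beta^2H^2/x+\beta\nu.\tag8$$
Let $T$ be the first step $h$ at which $s_h$ is exceptional, or $W_h(s_h)\ge x/2$, or $s_h$ has an action with gap in $(0,x)$. Set $T=H+1$ if there is no such step.

Applying Eq. (6) to the policy that plays $a$ and then acts greedily gives $\mathrm{gap}_h\le W_h+g_h$ at regular states. Every action played is greedy or has $q_h>0$, so it satisfies $g_h<W_h$. Hence every action played before $T$ has gap less than $x$, and therefore gap zero.

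Switching to optimal actions at time $T$ thus yields an optimal policy, to which (I1) applies. The process $Y_h(s_h)\prod_{t<h}\gamma_t(s_t,a_t)$ is a nonnegative supermartingale under every policy. Optional stopping and (I1) give $\mathbb EY_T\le2Y_0+\iota$. At a regular state, $W_T\ge x/2$ implies $RY_T\ge x/4$, so
$$x\Pr(T\le H)\le x\,p(x)+4R\,\mathbb EY_T+\iota\lesssim x\,p(x)+RD/n.\tag9$$
By Eqs. (6) and (8), the expected regret is at most
$$\frac x4\Pr(T\le H)+R\,\mathbb EY_T+\mathbb E\sum_{h\ge T}g_h(s_h,a_h)+\iota.$$

It remains to bound the sum. Fallback actions have $g_h=0$. Evaluate $q_h$ and $\gamma_h'$ at the proposed action. Since $(1-y)^{1/J}\le1-y/J$ on $[0,1]$, and $q_h=0$ when $g_h\ge W_h$, we have $\gamma_h'g_h\le J(1-q_h)W_h$. Therefore
$$\mathbb E\sum_{h\ge T}g_h(s_h,a_h)\le J\,\mathbb E\sum_{h\ge T}I_{h-1}(1-q_h)\big(x/4+RY_h\big)+J\iota.$$
The first rejection occurs at step $h$ with conditional probability at least $I_{h-1}(1-q_h)$. Hence $\mathbb E\sum_{h\ge T}I_{h-1}(1-q_h)\le\Pr(T\le H)$. Moreover, $(1-q_h)Y_h+\gamma_h'\mathbb P_hY_{h+1}\le Y_h$, which telescopes to $\mathbb E\sum_hI_{h-1}(1-q_h)Y_h\le Y_0$. Eq. (9) and Lemma 4.2 finish the proof. ∎

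The epoch following one of size $n$ has at most $4n$ episodes, and the first epoch costs at most $4H$. Summing Lemma 4.5 over at most $2L$ epochs bounds the total conditional expected regret by
$$O\big(JKx\,p(x)+LJD(\beta^2H^2/x+\beta\nu)\big).$$
By Lemma A.1, $\mathrm{Reg}_K$ is at most twice this total plus $O(HL)$. Substituting the parameters and using $\beta\lesssim\sqrt{dL}$ proves the stated bound. The failure probability is at most $(20HL+1)N^{-3}\le\delta$. ∎

**Discussions on the Assumptions** The replay argument and Lemma 4.1 both use i.i.d. initial states. Zhang, Zheng, and Xue (2026) allow adversarial initial states and have a smaller power of $\log K$, and our result does not subsume theirs in these two respects. Theorem 4.2 shows that $\ell_A$ is necessary in the gap-free bound. We do not prove that it is necessary in the gap-dependent bound.

## 5 Conclusion

For linear MDPs with few actions, i.i.d. initial states and known reward corruption level, the optimal gap-dependent regret for large $K$ is $dH^3/\mathrm{gap}_{\min}+dHC$, up to logarithmic factors and an additive polynomial in $d$ and $H$. One polynomial-time algorithm attains this rate together with the optimal gap-free leading term. It remains open whether these rates hold under adversarial initial states, and whether the term $d^5H^5$ can be removed.

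## Appendix

### A Uniform Concentration

Write $\mathbb E_i$ for the conditional expectation at the start of episode $i$.

**Lemma A.1.** *Consider at most $K$ consecutive episodes and a set $\mathcal Z\subset\mathbb R^\kappa$ of diameter $N^{O(1)}$, fixed beforehand. Let $X_i(z)\in[-1,1]$ be determined by the end of episode $i$ and be $N^{O(1)}$-Lipschitz in $z$. With probability at least $1-N^{-3}$, for all $z\in\mathcal Z$ and all $t$,*
$$\Big|\sum_{i\le t}\big(X_i(z)-\mathbb E_iX_i(z)\big)\Big|\lesssim\sqrt{\kappa L\sum_{i\le t}\mathbb E_iX_i(z)^2}+\kappa L.$$
*If $X_i\ge0$, each of $\sum_{i\le t}X_i(z)$ and $\sum_{i\le t}\mathbb E_iX_i(z)$ is then at most twice the other plus $O(\kappa L)$.*

*Proof.* Freedman's inequality (Freedman 1975) applies to a martingale with increments bounded by 2. It gives probability at most $2e^{-y}$ that the predictable variance is at most $V$ while the absolute value exceeds $\sqrt{2Vy}+2y$. Take $y=O(\kappa L)$ and a union bound over $t$, over dyadic $V\in[1,2K]$, and over a net of size $N^{O(\kappa)}$ that approximates every $X_i$ within $1/K$. The last claim follows from $X_i^2\le X_i$ and AM–GM. ∎

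When $z$ depends on the data, expectations are computed for fixed $z$ and evaluated afterwards. Below we write $\zeta_i(f)=f(s_{i,h+1})-\mathbb P_hf(s_{i,h},a_{i,h})$.

### B Proof of Lemma 4.2

**Step 1: potentials.** By Eq. (1), $\|\Sigma_{t+1,h}\|\le\|\Sigma_{t,h}\|+\|\Sigma_{t,h}\|^{1/2}$, so $\|\Sigma_{t,h}\|\le t^2$. Also $\|\Lambda_{t,h}\|\le\lambda+t$. An accepted step multiplies $\det\Lambda$ by $1+u_{t,h}$ and $\det\Sigma$ by $1+\vartheta_{t,h}$, where $u_{t,h},\vartheta_{t,h}\le1$. Hence the visited pairs satisfy
$$\sum_{t,h}I_{t,h}(u_{t,h}+\vartheta_{t,h})\lesssim D.$$
Let $m_t=\mathbb E_t\sum_hI_{t,h}(u_{t,h}+\vartheta_{t,h})$. Lemma A.1 gives $\sum_tm_t\lesssim D$, so some $t\le n$ has $m_t\lesssim D/n$.

**Step 2: the planning bonus is valid.** Fix $(s,a)$ and put $y=\Sigma_{t,h}^{-1}\phi(s,a)/\vartheta_{t,h}(s,a)$. Then $\|y\|_2\le\|y\|_{\Sigma_{t,h}}=1$. For $0\le f\le1$, linearity gives
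$$|(\widetilde{\mathbb P}_{t,h}-\mathbb P_h)f|\le\vartheta_{t,h}\bigg(\Big|\sum_{i<t}I_{i,h}\Big[\frac{y^\top\phi_{i,h}}{\vartheta_{i,h}(s_{i,h},a_{i,h})}\Big]_{[-1,1]}\zeta_i(f)\Big|+\sqrt d\bigg).$$
The projection has no effect because $\Sigma_{i,h}\preceq\Sigma_{t,h}$. It makes the summands bounded for every $y$ in the unit ball.

The functions in Eq. (2) lie in a class with $O(d^2)$ parameters: $\Lambda^{-1/2}$, $\Sigma^{-1/2}$, the regression vector and $B$. The parameters and their Lipschitz constants are at most $N^{O(1)}$, and $\gamma,\sigma$ are fixed during the epoch. By Lemma A.1, uniformly over this class and over $y$, the absolute value of the sum is
$$\lesssim\sqrt{d^2L\sum_{i<t}\mathbb E_i[I_{i,h}f(s_{i,h+1})]}+d^2L\ \lesssim\ \sqrt{d^2L\sum_{i<t}I_{i,h}f(s_{i,h+1})}+d^2L.$$
These constants do not depend on $c_1$. For large $c_1$, we therefore have $|(\widetilde{\mathbb P}_{t,h}-\mathbb P_h)F_{t,h+1}|\le B_{t,h}\vartheta_{t,h}$ everywhere.

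**Step 3: coverage.** By Step 2, every action satisfies
$$F_{t,h}\ge\gamma_h\min\{1,\ u_{t,h}/\tau+\mathbb P_hF_{t,h+1}\}.$$
Since $u_{t,h}/\tau\le1/H$, backward induction gives $F_{t,h}\ge\Psi_h[u_t]/\tau$.

The same inequality gives $F_{t,h}\ge\gamma_h\mathbb P_hF_{t,h+1}$. With $\bar F_t=\mathbb E_{\mathbb P_0}F_{t,1}$, every executed policy thus has $\mathbb E[I_hF_{t,h+1}(s_{h+1})]\le\bar F_t$. Lemma A.1 then yields $B_{t,h}\lesssim\sqrt{d^2Ln\bar F_t}+d^2L$.

Along $\pi^t$ we have $F_{t,h}\le\gamma_h(u_{t,h}/\tau+\mathbb P_hF_{t,h+1}+2B_{t,h}\vartheta_{t,h})$. Unrolling this for the index $t$ from Step 1 gives
$$n\bar F_t\lesssim D/\tau+D\sqrt{d^2Ln\bar F_t}+Dd^2L.$$
Hence $n\bar F_t\lesssim D/\tau+D^2d^2L\lesssim D/\tau$, because $\tau Dd^2L\le1$. Since $u_{t,h}$ is nonincreasing in $t$, we get $\Psi_0[u]\le\tau\bar F_t\lesssim D/n$. Together with (I2), this gives $Y_0\lesssim D/n$.

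**Step 4: replay.** Let $\|y\|_{\Lambda_h}=1$ and $G=w_h(y^\top\phi)^2/\tau$. Then $0\le G\le u_h/\tau\le1$. Such functions, truncated at 1 and indexed by $(y,\Lambda^{-1/2})$, form a class with $O(d^2)$ parameters.

Design episode $i$ and replay episode $i$ execute the same policy, so they give each member of the class the same conditional expectation. Applying Lemma A.1 to both phases gives
$$\sum_{\rm design}I_{i,h}G\le4\sum_{\rm replay}I_{i,h}G+O(d^2L).$$
Since $w_{t,h}\le w_h$,
$$1=y^\top\Lambda_hy\le\lambda\|y\|_2^2+\tau\sum_{\rm design}I_{i,h}G\le4y^\top\hat\Lambda_hy+O(\tau d^2L).$$
The last term is at most $1/2$ for large $c_2$, which proves $\Lambda_h\preceq8\hat\Lambda_h$.

Finally, Eq. (5), (I2) and Lemma A.1 bound the replay sum of $I_{i,h}\xi_h$ by $2\nu^2+O(H^2L)\le3\nu^2$. ∎

### C Proof of Lemma 4.3

Fix $h$. Condition on the design phase and on all replay triples $(I_{i,h},s_{i,h},a_{i,h})$. These determine the coefficients $\alpha_i$. They also determine whether the two step-$h$ conclusions of Lemma 4.2 hold, and we assume that they do.

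The states, coins and actions of later replay episodes are independent of everything in earlier ones, because the replayed policies are fixed. Under this conditioning, the next states are therefore independent with laws $\mathbb P_h(\cdot|s_{i,h},a_{i,h})$. For the same reason, the reward noises remain sequentially 1-sub-Gaussian.

Fix a vector $\phi\in\mathbb R^d$, let $\omega=\|\phi\|_{\Lambda_h^{-1}}$, and let $\alpha_i$ be its coefficients. From $\Lambda_h\preceq8\hat\Lambda_h$ and the definition of the weights,
$$|\alpha_i|\le8\omega/\nu,\qquad\sum_i\alpha_i^2\sigma_h^2(s_{i,h},a_{i,h})\le\|\phi\|_{\hat\Lambda_h^{-1}}^2\le8\omega^2.$$
By (I2) and Lemma 4.2,
$$\sum_i\alpha_i^2v_h(s_{i,h},a_{i,h})\le16\omega^2+(8\omega/\nu)^2\cdot3\nu^2=208\,\omega^2.$$

Both functions $f$ in the lemma are 1-Lipschitz transforms of $V_{h+1}^*$, so $\mathbb V_hf\le v_h$. Let $1\le y\lesssim\ell_A+L$. By Bernstein's inequality and the sub-Gaussian tail bound, with probability at least $1-6e^{-y}$, the sum $\sum_i\alpha_i\varepsilon_{i,h}$ and the two sums $\sum_i\alpha_i\zeta_i(f)$ all have absolute value
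$$O(\omega\sqrt y+\omega Hy/\nu)=O\big(\omega\sqrt{\ell_A+L}\big).\tag{10}$$

- If $\ell_A=\log A$, take $y=\log(6A)+15L$. For each fixed state, Eq. (10) fails for some action with probability at most $N^{-15}$. By Fubini's theorem and Markov's inequality, the failing states have $\rho_h$-measure at most $N^{-12}$ with probability at least $1-N^{-3}$. Declare them exceptional.
- If $\ell_A=d$, take $y=\log(6\cdot5^d)+3L$ and a $1/2$-net of the unit sphere of $\|\cdot\|_{\Lambda_h^{-1}}$. The sums are linear in $\phi$, so Eq. (10) holds for all $\phi$ with twice the constant. No state is exceptional.

The estimation errors are
$$\begin{aligned}\hat r_h-r_h&=\sum_i\alpha_i(\varepsilon_{i,h}+c_{i,h})-\lambda\phi^\top\hat\Lambda_h^{-1}\theta_h,\\(\hat{\mathbb P}_h-\mathbb P_h)f&=\sum_i\alpha_i\zeta_i(f)-\lambda\phi^\top\hat\Lambda_h^{-1}\int f\,d\mu_h.\end{aligned}\tag{11}$$
Each regularization term is at most $6\omega$ whenever $\|f\|_\infty\le2H^2$. The corruptions contribute at most $8\omega C/\nu\le8\beta\omega/c_2$. The constant in Eq. (10) does not depend on $c_1$, so the lemma follows for large $c_1$ and $c_2$. ∎

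### D Proof of Lemma 4.4

From a regular state, any policy meets an exceptional state with probability at most $H\eta$. The functions that we sum along trajectories below are bounded by $5H^2$. Discarding this event, and the failure event in (I1), therefore changes such an expected sum by at most $\iota$.

We prove by backward induction on $h$ that, at regular states,
$$|(\hat{\mathbb P}_h-\mathbb P_h)f|\le b_h/2\quad\text{for }f\in\{\check V_{h+1},\ \check V_{h+1}^2/(2H),\ U_{h+1}\}.\tag{12}$$
This is trivial for $h=H$. Suppose it holds at steps $h,\dots,H$. Steps 1 and 2 derive Eqs. (6) and (7) at step $h$, and Step 3 proves Eq. (12) at step $h-1$.

**Step 1: the widths are valid.** Let $e_t=r_t+\mathbb P_t\check V_{t+1}-\check Q_t$ and $\bar e_t=\min\{2b_t,2H\}$. We have $|e_t|\le2H$ everywhere. For $t\ge h$, Eq. (12) and Lemma 4.3 give $0\le e_t\le\bar e_t$ at regular states. Telescoping shows that every policy satisfies
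$$V_h^\pi-\check V_h=\mathbb E_\pi\sum_{t\ge h}(e_t-g_t).\tag{13}$$

At regular states, $3b_t+\hat{\mathbb P}_tU_{t+1}$ lies between $2b_t+\mathbb P_tU_{t+1}$ and $4b_t+\mathbb P_tU_{t+1}$. Also $\bar e_t+\mathbb P_t\Psi_{t+1}[\bar e]\le2H^2$. Backward induction, which loses at most $2H^2\eta$ per step, gives at regular states
$$\Psi_h[\bar e]-\iota\le U_h\le4\Psi_h[b]+\iota.\tag{14}$$

For an optimal policy $\pi$ and a regular starting state, Eq. (13), (I1) and Eq. (14) imply
$$V_h^*-\check V_h+\mathbb E_\pi\sum_{t\ge h}g_t=\mathbb E_\pi\sum_{t\ge h}e_t\le2\Psi_h[\bar e]+\iota\le W_h-2\iota.$$
Applying Eq. (13) to the greedy policy gives $V_h^*-\check V_h\ge-\iota$. Let $Z_h$ be the maximum of $\mathbb E_\pi\sum_{t\ge h}g_t$ over optimal policies. At regular states we obtain
$$-\iota\le V_h^*-\check V_h\le W_h-2\iota,\qquad Z_h+\iota\le W_h.\tag{15}$$
Eq. (6) follows from Eqs. (13) and (15), since $\mathbb E_\pi\sum_te_t\ge-\iota$ for every $\pi$.

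**Step 2: the widths are small.** For any policy and starting state, telescoping $(V_t^*)^2$ gives
$$\mathbb E\sum_{t\ge h}\mathbb V_tV_{t+1}^*\le\mathbb E\sum_{t\ge h}\big((V_t^*)^2-(\mathbb P_tV_{t+1}^*)^2\big)\le2H\,\mathbb E\sum_{t\ge h}|r_t+\mathrm{gap}_t|\le6H^2.$$
Thus $\Psi_h[v]\le7H^2$. The identity $\omega^2=u(\sigma^2+\nu\omega)$ and (I2) give
$$\omega\le\sigma\sqrt u+\nu u\le\sqrt{2vu}+2\nu(u+\xi/\nu^2).\tag{16}$$
Hence $\Psi_h[b]\lesssim\beta H\sqrt{Y_h}+\beta\nu Y_h$, and Eq. (14) proves Eq. (7). Since $W_h\le5H^2$ and $\beta\le\nu$, regular states also satisfy
$$W_h^2\lesssim\beta\nu H^2Y_h+\iota.\tag{17}$$

**Step 3: the induction step.** Let $f$ be one of $\check V_h-V_h^*$, $(\check V_h^2-(V_h^*)^2)/(2H)$ and $U_h$. Then $|f|\le2H^2$ everywhere, and $|f|\le W_h$ at regular states. By Eqs. (5) and (17) and Lemma 4.2,
$$\sum_i\mathbb E_i[I_{i,h-1}f(s_{i,h})^2]\lesssim\beta\nu H^2D.$$

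Given the design phase, each of these functions is determined by one regression vector in $\mathbb R^d$ and is Lipschitz in it. That vector has norm $N^{O(1)}$ whenever all reward noises of the epoch are at most $N$ in absolute value, which fails with probability at most $N^{-3}$.

Use the regression notation of step $h-1$, and set $y=\hat\Lambda^{-1}\phi/(8\omega)$. Then $\|y\|_\Lambda\le1$ and $\alpha_i=(8\omega/\nu)\cdot\nu w_iy^\top\phi_i$. Moreover, $|\nu w_iy^\top\phi_i|\le1$ for every $y$ with $\|y\|_\Lambda\le1$. Lemma A.1, applied jointly to $y$ and the regression vector, gives
$$\Big|\sum_i\alpha_i\zeta_i(f)\Big|\lesssim\frac\omega\nu\Big(\sqrt{dL\,\beta\nu H^2D}+dLH^2\Big).$$
For large $c_2$, the left side is thus at most $\omega$. By Eq. (11), $|(\hat{\mathbb P}_{h-1}-\mathbb P_{h-1})f|\le7\omega\le b_{h-1}/4$. Adding the bounds of Lemma 4.3 proves Eq. (12) at step $h-1$.

**Step 4: invariant (I1).** Take an optimal action at a regular state. Then $Z_t\ge g_t+\mathbb P_tZ_{t+1}$, so Eq. (15) gives $g_t<W_t$ and
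$$\mathbb P_t(Z_{t+1}+\iota)\le(Z_t+\iota)(1-g_t/W_t).$$
Under any optimal policy, the process $(Z_t+\iota)/\prod_{h\le j<t}(1-g_j/W_j)$, stopped at the first exceptional state, is therefore a nonnegative supermartingale. Its initial value is at most $5H^2$.

By Markov's inequality, the probability that no exceptional state occurs and $\prod_{j\ge h}(1-g_j/W_j)<2^{-25L}$ is at most $5H^22^{-25L}/\iota\le\eta$. When this product is at least $2^{-25L}$, we have $\prod_{j\ge h}q_j\ge2^{-1/(2L)}$.

The same argument applies to every earlier epoch, and $\gamma'$ is a product of at most $2L$ such factors $q$. A union bound, together with the probability $H\eta$ of meeting an exceptional state, proves (I1) for $\gamma'$.

**Step 5: invariant (I2).** Let $\bar b_h=\min\{b_h,H\}$. At regular states, Eq. (12) gives
$$|\sigma_h'^2-H-\mathbb V_h\check V_{h+1}|\le4H\bar b_h\le H/2+8H\bar b_h^2.$$
Each of $\mathbb V_h\check V_{h+1}$ and $\mathbb V_hV_{h+1}^*$ is at most twice the other plus $2\mathbb P_h(V_{h+1}^*-\check V_{h+1})^2$. Both variance inequalities in (I2) therefore hold with
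$$\xi_h'=\min\big\{2H^2,\ 16H\bar b_h^2+2\mathbb P_h(V_{h+1}^*-\check V_{h+1})^2\big\}$$
at regular states and $\xi_h'=2H^2$ at exceptional states.

The first inequality of Eq. (16) gives $\bar b_h^2\lesssim(\beta^2H^2+\beta\nu H)u_h\lesssim\beta\nu Hu_h$. With Eqs. (15) and (17), regular states satisfy
$$\xi_h'\lesssim\beta\nu H^2(u_h+\mathbb P_hY_{h+1})+\iota.$$
Under any policy, the discounted expectation of $u_h+\mathbb P_hY_{h+1}$ at a single step is at most $Y_0$. Hence $\Psi_0[\xi']\lesssim\beta\nu H^3D/n$, so $\Psi_0[\xi']\le\nu^2/(2n)$ for large $c_2$. Replacing $\gamma$ by $\gamma'\le\gamma$ can only decrease this value. This proves (I2) for the epoch of size $2n$. ∎

### E Proof of Theorem 4.2

**Transition uncertainty.** The construction combines a waiting state (Domingues et al. 2021) with a hypercube of actions (Zhou, Gu, and Szepesvári 2021). Fix an integer $1\le\ell\le d/2$ and $0<\Delta\le H/(4\ell)$. Let $m=\lfloor d/(2\ell)\rfloor$ and $\mathcal A=\{\pm1\}^\ell$.

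The states are an initial waiting state, decision states $j\in[m]$, and absorbing states $s^+$ and $s^-$. The reward is 1 at $s^+$ and 0 elsewhere. The waiting state moves to a uniform decision state with probability $1/H$ and otherwise stays. From decision state $j$ at step $h$, action $a$ leads to $s^+$ with probability $1/2+\epsilon_h\langle z_{j,h},a\rangle$ and otherwise to $s^-$. Here $z_{j,h}\in\{\pm1\}^\ell$ is unknown, $\epsilon_h=\Delta/(2(H-h))$ for $2\le h\le H/2$, and $\epsilon_h=0$ for other $h$.

We have $\epsilon_h\le\Delta/H\le1/(4\ell)$. When $\epsilon_h>0$, the gap of $a$ is $\Delta$ times its Hamming distance from $z_{j,h}$. All other gaps vanish, so $\mathrm{gap}_{\min}=\Delta$.

Give the three non-decision states one-hot features. In separate coordinates, set $\phi(j,a)=(1,e_j\otimes a/\sqrt\ell)/\sqrt2$. This uses $4+m\ell\le d$ coordinates. For $\|f\|_\infty\le1$, we have $\|\int f\,d\mu_h\|_2^2\le5+8m\ell^2\epsilon_h^2\le d$, so Definition 2.2 holds.

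Each pair $(j,h)$ with $2\le h\le H/2$ is visited with probability between $1/(2Hm)$ and $1/(Hm)$, independently of the policy, of $z$ and of earlier episodes. Let $K_0=\min\{K,\lfloor mH^3/(44\Delta^2)\rfloor\}\ge1$. Flipping one coordinate of $z_{j,h}$ changes the law of the first $K_0$ episodes by KL divergence at most
$$\frac{K_0}{Hm}\cdot\frac{22\Delta^2}{H^2}\le\frac12.$$
Draw $z$ uniformly. By Pinsker's inequality, in each of these episodes and conditionally on a visit to $(j,h)$, each coordinate of the action is wrong with probability at least $1/4$. Summing over episodes, pairs and coordinates, some $z$ has
$$\mathbb E\,\mathrm{Reg}_K\gtrsim K_0\ell\Delta\gtrsim\min\{K\ell\Delta,\ dH^3/\Delta\}.$$

Taking $\ell=1$ gives the term $dH^3/\Delta$ in (a). For (b), take $\ell=\lfloor\min\{d/2,\log_2A\}\rfloor$ and $\Delta=\sqrt{dH^3/(\ell K)}$, and duplicate actions if necessary. The condition $K\ge8d^2H$ ensures $\Delta\le H/(4\ell)$.

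**Corruptions.** We adapt the hiding argument of Bogunovic et al. (2021). If $C<2\Delta$, the preceding bound already dominates $dHC$. Otherwise let $n_0=\lfloor C/(2\Delta)\rfloor\ge1$ and $m=\lfloor d/2\rfloor$. At every step, the state is uniform on $[m]$ regardless of the actions. There are two actions, and the features are one-hot.

In the base instance, action 1 pays 0, action 2 pays $-\Delta$, and there are no corruptions. In instance $(j,h)$, action 2 pays $+\Delta$ at $(j,h)$, and the adversary subtracts $2\Delta$ from its first $n_0$ plays there. All instances have $\mathrm{gap}_{\min}=\Delta$. The event $E_{j,h}$ that action 2 is played fewer than $n_0$ times at $(j,h)$ has the same probability in the base instance and in instance $(j,h)$.

If $\Pr(E_{j,h})\le1/2$ for all $(j,h)$, the base instance has expected regret at least $mHn_0\Delta/2\gtrsim dHC$. Otherwise fix $(j,h)$ with $\Pr(E_{j,h})>1/2$. By Chebyshev's inequality, this pair is visited at least $K/(2m)$ times with probability at least $3/4$. Instance $(j,h)$ then has expected regret at least
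$$\frac\Delta4\Big(\frac K{2m}-n_0\Big)\gtrsim dHC.$$
Taking the harder of the two constructions proves (a). ∎
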